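# The Price of Ill-Conditioning for the ReLU Deep Inverse Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Deep Inverse Prior (DIP) solves an inverse problem by fitting an untrained network to the observations. For general forward operators, the convergence guarantees of the two-layer model assume a smooth activation and a width polynomial in the condition number. We ask how much width ill-conditioning really costs when the activation is the ReLU. Consider all linear problems with $m\le n$ observations, condition number at most $\kappa$, and a signal in $\mathbb R^n$ of norm at most $\sqrt n$. We prove that the width at which one random network, trained by gradient flow, fits all of them has the exact order
$$n\log^2\big(2+\min\{m,\log\kappa\}\big).$$
Conditioning thus costs a factor $(\log\log\kappa)^2$, which saturates at $\log^2m$. Below this width, a suitable operator makes the flow kill nearly all neurons, even when the network can represent the signal. The squared logarithm is that of the Rademacher–Menshov theorem on orthogonal series.

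## 1 Introduction

### 1.1 Problem Statement

We wish to recover $\bar x\in\mathbb R^n$ from
$$y=A\bar x+\epsilon,\qquad A\in\mathbb R^{m\times n},$$
where $\epsilon$ is noise. The part of $y$ orthogonal to $\mathrm{Im}(A)$ does not affect training, so we take $y\in\mathrm{Im}(A)$. The DIP [13] looks for $\bar x$ among the outputs of a network with a fixed input $u\in\mathbb R^d$. Buskulic, Quéau and Fadili [2] studied the model
$$\mathbf g(u,W)=\frac1{\sqrt k}V\phi(Wu),\qquad \dot W=-\nabla_W\frac1{2m}\|A\,\mathbf g(u,W)-y\|^2,\tag{1}$$
in which $V\in\mathbb R^{n\times k}$ is random and frozen. For smooth $\phi$, they proved exponential convergence to zero loss when
$$k\gtrsim\kappa(A)^2\,n\big(\sqrt n(\sqrt{\log d}+1)+\sqrt m\big)^2.\tag{2}$$
The random event behind this guarantee does not involve $A$, so one draw of the network serves all such problems. The authors read (2) as saying that worse conditioning calls for a wider network, and they set the ReLU aside as a technical matter.

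If $\phi'$ is bounded below by a positive constant, conditioning costs no width at all. The Gram matrix of the Jacobian then dominates a multiple of $VV^\top/k$ at all times, and $k\gtrsim n$ is enough for every operator. A ReLU neuron, however, is lost for good once its pre-activation reaches zero. Success then depends on the whole path of the flow, and the singular values of $A$ shape that path. This leads to our question:

*Can ill-conditioning alone make a wide ReLU network fail, and what width rules this out?*

### 1.2 Contributions

We answer the question up to constants, for every number of observations $m\le n$ and every condition number.

We first show that the ReLU network converges exponentially fast once
$$k\gtrsim n\log^2(2+\min\{m,\log\kappa(A)\})+\|\bar x\|^2.$$
If one only wants to reach the noise level, the condition number may be replaced by the ratio of the initial misfit to the noise.

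We then show that the logarithmic factor cannot be improved. For any narrower network, we build an operator and a signal on which the flow stays far from every solution. The ReLU therefore has a different width threshold from activations whose slope is bounded below.

### 1.3 Relation to Prior Work

**Deep Inverse Prior.** The analysis of [2] has been extended to general losses and two trained layers [3], to gradient descent [4], and to inertial dynamics [5]. These works assume that $\phi'$ is Lipschitz. Their widths are polynomial in $\kappa(A)$ and at least quadratic in $n$, and they give no lower bounds.

**Untrained ReLU Networks.** Van Veen et al. [14] showed that linear width lets a one-hidden-layer ReLU generator fit a perfectly conditioned problem. For a convolutional generator, Heckel and Soltanolkotabi [8] treated Gaussian operators. Jahn and Jin [9] treated ill-posed operators, with a width polynomial in the inverse noise level. The permanent deactivation of ReLU units is known from supervised learning with orthogonal inputs [1,6].

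**Gradient Trajectories and Orthogonal Series.** Gupta, Balakrishnan and Ramdas [7] bounded the length of the gradient flow of a quadratic in terms of the dimension and of $\log\kappa$. We borrow their ideas of counting spectral scales and of separating scales to obtain a nearly polygonal path. Length alone does not determine how many coordinates reach zero. For this we adapt the dyadic argument of Rademacher [11] and Menshov [10]. Our lower bound is inspired by Menshov's example, in which the partial sums of an orthogonal series form a travelling logarithmic peak. Here the peak has to be produced by the network's own dynamics, which change each time a neuron dies.

## 2 DIP Guarantees

### 2.1 Notations

The smallest non-zero singular value of $A$ is $\sigma_A$, and $\kappa(A)=\|A\|/\sigma_A$. We write $V_i$ for a column of $V$, $V_I$ for a set of columns, and $1_Ia$ for the vector $a$ with its entries outside $I$ set to zero. On $\mathbb R^k$ we also use $\langle a,b\rangle_k=\langle a,b\rangle/k$ and the associated norm $\|\cdot\|_k$. Along the flow, we set
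$$z(t)=W(t)u,\quad h(t)=\phi(z(t)),\quad x(t)=Vh(t)/\sqrt k,\quad r(t)=Ax(t)-y.$$
Finally, $z^0=z(0)$ and $\Omega=\{i:z_i^0>0\}$. The letters $C,c$ denote positive constants that depend only on the bound $D$ below.

### 2.2 Main Result

**Standing Assumptions.** The variables $u$, $W(0)$ and $V$ are independent, and:

> **A-1.** $u$ is a unit vector.
>
> **A-2.** $W(0)$ has iid $\mathcal N(0,1)$ entries.
>
> **A-3.** $V$ has iid centered entries of variance one and sub-Gaussian norm at most $D$.
>
> **A-4.** $\phi(s)=\max(s,0)$, with the convention $\phi'(0)=0$.

Thus $z^0$ is a standard Gaussian vector. Unlike [2], we ask for independent entries within each column of $V$, and we allow them to be unbounded.

**Well-posedness.** Since there is only one input, a neuron with $z_i\le0$ receives no gradient and never moves again under gradient descent. We give (1) the same meaning. A neuron $i\in\Omega$ is *alive* until $z_i$ first vanishes, and is *dead* from then on. Living neurons obey $\dot z_i=-\langle V_i,A^\top r\rangle/(m\sqrt k)$.

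This system is linear between deaths, so it has a unique global solution, and $\|r(t)\|$ is non-increasing. Put
$$w(t)=-\frac1{m\sqrt k}\int_0^tA^\top r(s)\,ds,\qquad \zeta(t)=z^0+V^\top w(t).\tag{3}$$
For $i\in\Omega$, we have $h_i=\zeta_i$ up to the first zero of $\zeta_i$, and $h_i=0$ afterwards.

**Theorem 1.** *There are constants $C_1,c_1>0$, depending only on $D$, with the following properties.*

*(i) With probability at least $1-k^{-1}$, the following holds simultaneously for all $m$, $A\ne0$, $\bar x$ and $\epsilon$. Let*
$$\nu=2+\min\Big\{\operatorname{rank}A,\ \log\kappa(A),\ \log_+\frac{\|r(0)\|}{\|\epsilon\|}\Big\},$$
*where the last entry is $+\infty$ if $\epsilon=0$. If*
$$k\ge C_1\big(n\log^2\nu+\|\bar x\|^2\big),\tag{4}$$
*then for all $t>0$,*
$$\|r(t)\|\le\max\Big\{2\|\epsilon\|,\ \min\Big(\|r(0)\|e^{-\sigma_A^2t/(4m)},\ 6\|x(0)-\bar x\|\sqrt{m/t}\Big)\Big\}.\tag{5}$$

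*(ii) Let $1\le m\le n$ and $\kappa\ge1$, and suppose that*
$$k\le c_1\,n\log^2\big(2+\min\{m,\log\kappa\}\big).\tag{6}$$
*With probability at least $1-n^{-1}$, there exist $A\in\mathbb R^{m\times n}$ with $\kappa(A)\le\kappa$, and $\bar x$ with $\|\bar x\|\le\sqrt n$, such that the flow for $y=A\bar x$ satisfies*
$$\operatorname{dist}\big(x(t),\bar x+\ker A\big)\ge\sqrt n/2\qquad\text{for all large }t.$$

We comment on the statement before proving it.

- **The threshold.** For $\epsilon=0$ and $\|\bar x\|\le\sqrt n$, the two parts match. In particular, the width needed to handle every linear operator on $\mathbb R^n$ is of order $n\log^2n$.

- **Early stopping.** By (5), $\|Ax(t)-A\bar x\|\le3\|\epsilon\|$ as soon as $t\ge9m\|x(0)-\bar x\|^2/\|\epsilon\|^2$. Neither this time nor the width needs to involve $\sigma_A$.

- **The failure is caused by conditioning.** Suppose $k\ge Cn$, and orthonormalize the non-zero rows of the operator in (ii). The solution set is unchanged and the condition number becomes one. By (i), the same network, from the same initialization, now reaches zero loss. This preconditioning amounts to the back-projection loss of [16].

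- **One operator at a time.** The proof of (i) only needs iid centered isotropic sub-Gaussian columns. If $A$ is fixed in advance, we may project $V$ and $\bar x$ onto its row space and replace $n$ by $\operatorname{rank}A$ in (4). The operator in (ii) depends on the network, so (ii) concerns guarantees that are uniform in $A$, as (2) is.

## 3 Proof

For each part we give the main argument first, followed by the lemmas it calls on. We use three standard facts.

- **(F1)** [15, Theorem 5.39]. For fixed $I$, with probability at least $1-2e^{-ct^2}$, every unit vector $a$ satisfies $\big|\|V_I^\top a\|-\sqrt{|I|}\big|\le C\sqrt n+t$.
- **(F2)** Bernstein's inequality [15, Corollary 5.17]. For $t\le1$, an average of $s$ independent variables of sub-exponential norm at most $K$ is within $Kt$ of its mean with probability at least $1-2e^{-cst^2}$.
- **(F3)** A case of the Hanson–Wright inequality [12]. Let $\Pi$ be a fixed orthogonal projector of rank $n'$, and let $a,a'$ be fixed unit vectors that are equal or disjointly supported. For $t\le1$, we have $|\langle\Pi Va,Va'\rangle/n'-\langle a,a'\rangle|\le t$ with probability at least $1-2e^{-cn't^2}$.

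### 3.1 Proof of Theorem 1(i)

Set $B=V/\sqrt k$ and $\hat w=\sqrt k\,w$. Let $\delta\in(0,1/8)$ be a small constant and $q=\lceil\delta k\rceil$. Condition (4) makes $k/n$ as large as we wish. We may therefore work on the event of Lemma 1, which does not involve the inverse problem.

Call a time $T$ *admissible* if $\|r(T)\|>2\|\epsilon\|$ and fewer than $q$ neurons die strictly before $T$. For such a time, let $\Delta$ consist of those neurons, together with as many of the neurons dying at $T$ as the constraint $|\Delta|\le q$ allows. Put
$$R=\|x(0)-\bar x\|,\qquad Z=\|1_\Delta z^0\|,\qquad Q=3(R+Z).$$
If $i\in\Delta$ dies at time $T_i$, then $z_i^0=-\langle B_i,\hat w(T_i)\rangle$ by (3). Lemma 3 gives
$$Z\le CQ\Big(\sqrt{n/k}\,\log\nu+\delta^{1/4}\Big)\le Q/6,$$
provided $\delta$ is small and then $C_1$ is large. Hence $Z\le R$ and $Q\le6R$.

By (4) and Lemma 1(c), $R\le2\delta^2\sqrt k$. If $|\Delta|=q$, Lemma 1(c) also gives $Z^2\ge\delta^3k/2>4\delta^4k$, a contradiction. So the $q$-th death cannot occur while $\|r\|>2\|\epsilon\|$. Every $T$ with $\|r(T)\|>2\|\epsilon\|$ is therefore admissible.

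For such a $T$, Lemma 1(b) shows that $K(t)=\sum_{i\text{ alive}}B_iB_i^\top\succeq\mathrm I/4$ on $[0,T]$. As $r\in\mathrm{Im}(A)$,
$$\frac{d}{dt}\|r\|^2=-\frac2m\langle A^\top r,KA^\top r\rangle\le-\frac{\sigma_A^2}{2m}\|r\|^2.\tag{7}$$
This yields the exponential bound in (5). Lemma 2(a) gives $T\|r(T)\|^2/m\le Q^2\le36R^2$, which is the other bound. ∎

**Lemma 1 (Initialization).** *If $\delta$ is small enough and $k\ge C(\delta)n$, then with probability at least $1-k^{-1}$:*

*(a) $\|B_I\|\le C\big(\sqrt{n/k}+(|I|/k)^{1/4}\big)$ for all $I$, with $C$ independent of $\delta$;*

*(b) $\|B\|\le2$, and every set $\Delta$ with $|\Delta|\le q$ satisfies $\|B_\Delta\|\le1$ and $B_{\Omega\setminus\Delta}B_{\Omega\setminus\Delta}^\top\succeq\mathrm I/4$;*

*(c) $\|x(0)\|\le\delta^2\sqrt k$, and at most $\delta k/2$ indices satisfy $0<z_i^0\le\delta$.*

*Proof.* There are at most $(ek/s)^s\le e^{2\sqrt{sk}}$ sets of size $s$. A union bound in (F1) with $t=C(sk)^{1/4}$ proves (a), with failure probability at most $1/(2k)$. Each of the remaining events fails with probability at most $Ce^{-c(\delta)k}$.

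We have $|\Omega|\ge0.45k$, so (F1) gives $B_\Omega B_\Omega^\top\succeq\mathrm I/3$ and $\|B\|\le2$. By (a), $\|B_\Delta\|^2\le1/12$. This proves (b).

Next, $\|h(0)\|^2\le k$. Given $h(0)$, the vector $x(0)$ is then sub-Gaussian with constant $C$, so $\|x(0)\|\le C\sqrt n+\delta^2\sqrt k/2$. The count in (c) follows from $\mathbb P(0<z_i^0\le\delta)\le0.4\delta$ and (F2). ∎

In the next two lemmas, $T$ is admissible and $\mathcal E(I)=\frac1m\int_I\|r(t)\|^2dt$.

**Lemma 2 (Regularity of the trajectory).** *We have:*

*(a) $\mathcal E([0,T])\le Q^2$;*

*(b) $\|\hat w(t)-\hat w(s)\|^2\le16\,\mathcal E([s,t])$ for $0\le s\le t\le T$;*

*(c) the curve $\hat w$ has length at most $C\nu Q$ on $[0,T]$.*

*Proof.* (a) Let $S=\Omega\setminus\Delta$, and define a vector supported on $S$ by
$$h^*=1_Sz^0+B_S^\top(B_SB_S^\top)^{-1}(\bar x-B1_Sz^0).$$
Then $Bh^*=\bar x$ and $\|h(0)-h^*\|\le Z+2(R+Z)\le Q$. For $t<T$, the vector $h(t)-h^*$ is supported on living neurons. Hence
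$$\frac d{dt}\|h-h^*\|^2=-\frac2m\langle r+\epsilon,r\rangle\le-\frac1m\|r\|^2.$$
Integration proves (a). It also shows that $\|x(t)-\bar x\|\le2Q$ on $[0,T]$.

(b) For $s<t$, the vector $h(s)-h(t)$ is supported on neurons alive at time $s$. Since $\|r(t)\|\le\|r(s)\|$,
$$\frac d{ds}\|h(s)-h(t)\|^2=-\frac2m\langle r(s)-r(t),r(s)\rangle\ge-\frac4m\|r(s)\|^2.$$
Thus $\|h(s)-h(t)\|^2\le4\mathcal E([s,t])$. On $S$, this difference equals $B_S^\top(\hat w(s)-\hat w(t))$, and Lemma 1(b) concludes.

(c) Write $\rho=\|r(t)\|$, and let $\sigma(\rho)$ be the smallest singular value of $A$ that exceeds $\rho/(8Q)$. The component of $r=A(x-\bar x)-\epsilon$ along singular values at most $\rho/(8Q)$ has norm at most $\rho/4+\rho/2$. So $\sigma(\rho)$ exists, and $\|A^\top r\|\ge\sigma(\rho)\rho/4$.

The identity in (7) gives $-\rho\dot\rho\ge\frac14\|A^\top r\|\,\|\dot{\hat w}\|$. The length is therefore at most
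$$16\int_{\rho(T)}^{\rho(0)}\frac{d\rho}{\sigma(\rho)}.$$
The values of $\rho$ with $\sigma(\rho)\in[s,2s]$ are below $16Qs$, so they contribute at most $16Q$ to the integral. The non-zero singular values are covered by at most $\min\{\operatorname{rank}A,1+\log_2\kappa(A)\}$ such intervals. Since $1/\sigma(\rho)\le8Q/\rho$, the integral is also at most $8Q\log(\|r(0)\|/\|\epsilon\|)$. ∎

**Lemma 3 (Maximal inequality).** *For any times $T_i\in[0,T]$, $i\in\Delta$,*
$$\Big(\sum_{i\in\Delta}\langle B_i,\hat w(T_i)\rangle^2\Big)^{1/2}\le CQ\Big(\sqrt{n/k}\,\log\nu+\delta^{1/4}\Big),$$
*with $C$ independent of $\delta$.*

*Proof.* Assume $\Delta\ne\emptyset$. For $l\ge0$, let the grid $\mathcal G_l$ contain $0$ and, for each $1\le j<2^l$, the following two times:

- the time $t$ at which $\mathcal E([0,t])=j2^{-l}\mathcal E([0,T])$;
- the $\lceil j2^{-l}|\Delta|\rceil$-th smallest of the $T_i$.

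These grids are nested, and they contain every $T_i$ once $2^l>|\Delta|$. Call the connected components of $[0,T]\setminus\mathcal G_l$ the cells of level $l$. Such a cell $I$ satisfies $\mathcal E(I)\le2^{-l}Q^2$. It contains $T_i$ for at most $2^{-l}q$ indices $i$, and it contains at most two points of $\mathcal G_{l+1}$.

Let $o(I)$ be the diameter of $\hat w(I)$. Lemma 2 gives
$$\sum_Io(I)^2\le16Q^2,\qquad \max_Io(I)\le4Q2^{-l/2},\qquad \sum_Io(I)\le C\nu Q.$$
Consequently $\sum_Io(I)^2\le CQ^2\min\{1,\nu2^{-l/2}\}$.

Let $[t]_l$ be the last point of $\mathcal G_l$ not after $t$. Then
$$\hat w(T_i)=\sum_{l\ge0}\big(\hat w([T_i]_{l+1})-\hat w([T_i]_l)\big).$$
The $l$-th increment vanishes unless $T_i$ lies in a cell $I$ of level $l$. Within that cell it takes at most two non-zero values, each of norm at most $o(I)$. Apply Lemma 1(a) to the indices in each cell, and then use the triangle inequality in $l$. The quantity to be estimated is at most
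$$CQ\sum_{l\ge0}\Big(\sqrt{n/k}+(2^{-l}\delta)^{1/4}\Big)\min\{1,\sqrt\nu\,2^{-l/4}\}.$$
Summing the series proves the claim. ∎

### 3.2 Proof of Theorem 1(ii)

If $k<n$, take a unit vector $v$ with $V^\top v=0$. Let $v^\top$ be the only non-zero row of $A$, and let $\bar x=\sqrt n\,v$. This settles that case, so we assume $k\ge n$.

The idea is as follows. When the singular values of $A$ are far apart, the flow fits one measurement at a time. It can then be steered along a polygon, provided the signal error at the $j$-th vertex is orthogonal to the first $j$ edges. We design a polygon along which a peak travels through groups of neurons and kills them in turn. Auxiliary directions supply the orthogonality, provided a certain matrix is positive semidefinite. For a peak of width $L$, this holds when $k/n\lesssim\log^2L$.

**Step 1: Parameters and groups.** Let $C_*$ be the absolute constant of Lemma 4, and set
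$$\ell=\lceil C_2\sqrt{k/n}\rceil,\quad L=2^\ell,\quad N=L^{30},\quad J=2N,\quad M=N^3,\quad \eta=M^{-C_*}.$$
We choose $C_2$ large, then a constant $C_3$ large. Finally we choose $c_1$ so small that (6) implies $\min\{m,\log\kappa\}\ge N^{C_3}$, and hence $n\ge N^{C_3}$.

The symbol $\approx$ denotes an error of at most $N^C(n^{-1/8}+e^{-cL^2})$. With these choices, such errors are below $\eta^2$.

Let $F=\{i\in\Omega:z_i^0\notin[1/L,L]\}$. Split $\Omega\setminus F$, in the order of the indices, into groups $I_1,\dots,I_N$ of equal size and a reserve $I_\infty$ with $k/L\le|I_\infty|\le2k/L$. By (F1) and (F2), with probability at least $1-1/(2n)$ this is possible, and
$$|F|\le k/L,\quad\|z^0\|_k\le2,\quad\|1_{I_\infty}z^0\|^2\le4k/L,\quad\|V\|\le C\sqrt k,\quad\|1_{I_g}z^0\|_k^2\approx\mu\ \ (g\le N).$$
Here $\mu=\frac{|I_1|}k\,\mathbb E[(z_1^0)^2\mid 1/L\le z_1^0\le L]$ lies between $c/N$ and $C/N$.

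Put $n'=\lceil n/2\rceil$ and $\varrho=\sqrt{n'/(k\mu)}\le C\sqrt N$. As functions of $z^0$ and $V_F$ only, choose an orthogonal projector $\Pi$ of rank $n'$ with $\Pi V_F=0$, and orthonormal vectors $f_{N+1},\dots,f_{3N}$ in $\ker\Pi\cap\ker V_F^\top$. There is room for them because $k/L\le\ell^2n/L$ is much smaller than $n$. Define
$$f_g=\frac\varrho{n'}\Pi V1_{I_g}z^0\quad(g\le N),\qquad\Phi=[f_1,\dots,f_{3N}].$$
Note that $\Phi^\top V_F=0$. For $i\in I_g$, define $X_i\in\mathbb R^{3N}$ by
$$\Phi^\top V_i=\varrho z_i^0e_g+X_i,\tag{8}$$
where $e_g$ is the $g$-th basis vector and $e_\infty=0$. Lemma 7 shows that the $X_i$ behave like isotropic noise.

**Step 2: The polygon.** Let $\psi$ be the profile of Lemma 5, and set
$$\tau_{2g-1}=g-L^{-6},\qquad\tau_{2g}=g+L^{-6}\qquad(1\le g\le N).$$
Write $\psi_{jg}=\psi(\tau_j-g)$ for $g\in\mathbb Z$, and $\psi_{j\infty}=0$. Let $p_j=\sum_{g>\tau_j}|I_g|/k$, the reserve included, so that $1/L\le p_j\le1$. Define symmetric $J\times J$ matrices $\mathcal B^g$ by
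$$\mathcal B^g_{lj}=\psi_{lg}(1-\psi_{jg})\,1_{g>\tau_j}\qquad(l\le j).$$
Lemma 6 provides a matrix $G\succeq\mathrm I/N$ with $G_{jj}\le CL^7$, and numbers $\beta_l$, such that
$$p_jG_{lj}+p_j\frac k{n'}\sum_{g=1}^N\psi_{lg}\psi_{jg}-\sum_{g=1}^N\mathcal B^g_{lj}=\beta_l\qquad(l\le j).\tag{9}$$
Set
$$\gamma_j=\Big(-\varrho^{-1}(\psi_{jg})_{1\le g\le N},\ \sqrt\mu\,G^{1/2}e_j\Big)\in\mathbb R^{3N}.$$
Then $\|\gamma_j\|^2\le CL^7/N$. The vertices of the polygon are $w^0=0$ and $w^j=\Phi\gamma_j$. Its edges are $v_j=w^j-w^{j-1}$, and we write $E=\operatorname{span}(v_1,\dots,v_J)$ and $\chi_j=V^\top v_j$.

Let $S_0$ be the set of $i\in\Omega\setminus F$ such that
$$\|X_i\|\le L\sqrt N\quad\text{and}\quad|\langle X_i,\gamma_j\rangle|\le L\|\gamma_j\|\ \text{ for all }j.\tag{10}$$
The planned sets of living and of dying neurons, and the planned states, are
$$S_j=S_0\cap\bigcup_{g>\tau_j}I_g,\qquad\Delta_j=S_{j-1}\setminus S_j,\qquad z^j=z^0+V^\top w^j,\qquad h^j=1_{S_j}z^j,$$
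with $h^0=1_{S_0}z^0$. We claim that the following hold on the event of Lemma 7, with $\Lambda=CL\sqrt N$.

- **(P1)** The singular values of $[v_1,\dots,v_J]$ lie in $[1/M,M]$.
- **(P2)** Every unit vector $a\in E$ satisfies
$$\|1_{S_J}V^\top a\|_k^2\ge\tfrac1{2L},\quad\|1_{S_0}V^\top a\|_k\le2,\quad\|1_{S_0}V^\top a\|_\infty\le\Lambda,\quad\|1_{\Omega\setminus S_0}V^\top a\|_k\le\eta.$$
- **(P3)** $|\langle\chi_l,h^j-h^J\rangle_k|\le\eta$ for $1\le l\le j\le J$.
- **(P4)** If $i\in\Delta_j$, then $z_i^{j-1}\ge0$ and $z_i^j\le-1/M$. If $i\in S_j$, then
$$\min\{z_i^{j-1},z_i^j\}\ge1/M+4L\Lambda\|1_{\Delta_j}\chi_j\|_k.$$

For (P1), the Gram matrix of the $\gamma_j$ dominates $(\mu/N)\mathrm I$ and has trace at most $CL^7$. Moreover $\Phi^\top\Phi\approx\mathrm I$, and the map taking successive differences has singular values in $[1/J,2]$.

For (P2), write $a=\Phi\gamma$, so that $\|\gamma\|\approx1$. By (8) and Lemma 7(c), the first quantity is $\approx p_J\ge1/L$. The square of the second is at most $\varrho^2\mu+1\le2$, up to a negligible error. The third bound follows from (8) and (10). The fourth follows from Lemma 7(b) and $\Phi^\top V_F=0$.

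For (P3) and (P4), observe that for $i\in S_0\cap I_g$,
$$z_i^j=z_i^0(1-\psi_{jg})+\langle X_i,\gamma_j\rangle,\qquad|\langle X_i,\gamma_j\rangle|\le L^{-10}.\tag{11}$$
By Lemma 7(b,c), the identity $\varrho^{-2}=\mu k/n'$ and (9), we get for $l\le j$
$$\langle V^\top w^l,h^j\rangle_k\approx-\mu\sum_{g=1}^N\mathcal B^g_{lj}+p_j\langle\gamma_l,\gamma_j\rangle=\mu\beta_l.$$
The right-hand side does not depend on $j$. Taking differences gives (P3).

The profile $\psi$ is non-decreasing up to $1$, with $\psi(0)=1$ and slope in $[1/L,1]$ on $[-1,1]$. So (11) gives $z_i^j\ge L^{-8}/2$ on $S_j$ and $z_i^j\le-L^{-8}/2$ on $\Delta_j$. This proves the first part of (P4). It also proves the second part for odd $j$, where $\Delta_j$ is empty.

For $j=2g$ we have $\Delta_j=S_0\cap I_g$. The entries of $\chi_j$ on this set are at most $3L^{-5}$ in modulus, so $4L\Lambda\|1_{\Delta_j}\chi_j\|_k\le CL^{-3}$. Neurons of $S_j$ belong to later groups and satisfy $\min\{z_i^{j-1},z_i^j\}\ge L^{-2}/3$. This completes (P4).

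**Step 3: The inverse problem.** Let $S_*=(\Omega\setminus S_0)\cup S_J$. By Lemma 7(b), $|S_*|\le4k/L$. Hence $\mathcal W=E^\perp\cap\ker V_{S_*}^\top$ has dimension at least $n/2$.

This subspace contains a unit vector $v_{J+1}$ with $\|V^\top v_{J+1}\|_\infty\le M$. To see this, consider the polyhedron $\{a\in\mathcal W:\|V^\top a\|_\infty\le1\}$. If it is unbounded, it contains a unit vector. Otherwise it has a vertex $a$, at which at least $n/2$ constraints are active. Then $\|a\|\ge\sqrt{n/2}/\|V\|\ge1/M$, and we normalize $a$.

Put $\lambda=\eta^{-4}$. Let the first $J+1$ rows of $A$ be $\sqrt m\,\lambda^{-j/2}v_j^\top$, let the other rows vanish, and set
$$\bar x=\frac1{\sqrt k}Vh^J+\frac{\sqrt n}2v_{J+1}.$$
By (P1), $\kappa(A)\le M^2\lambda^{J/2}\le e^{N^2}\le\kappa$. By (11), the first term of $\bar x$ has norm at most $C\sqrt{k/L}\le\sqrt n/2$. Thus $\|\bar x\|\le\sqrt n$.

Lemma 4 shows that $h(t)$ is supported on $S_*$ for large $t$. Then $\langle v_{J+1},x(t)\rangle=0$, whereas $\langle v_{J+1},\bar x\rangle=\sqrt n/2$. Since $v_{J+1}\perp\ker A$, the theorem follows. ∎

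**Lemma 4 (The flow follows the polygon).** *There is an absolute constant $C_*$ such that, under (P1)–(P4), the flow for the problem of Step 3 kills every neuron of $S_0\setminus S_J$ in finite time.*

*Proof.* In this proof, $O(s)$ denotes a quantity bounded by $M^{C'}s$, where $C'$ is absolute and independent of $j$ and $C_*$. Recall that $J,L,\Lambda\le M$.

Put $\chi_{J+1}=V^\top v_{J+1}$ and $\rho_l=\langle v_l,x(t)-\bar x\rangle/\sqrt k$. By (3),
$$\zeta=z^0+\sum_{l\le J+1}\alpha_l\chi_l,\qquad\dot\alpha_l=-\lambda^{-l}\rho_l,\qquad\alpha_l(0)=0.$$
We have $\rho_l=\langle\chi_l,h-h^J\rangle_k$ for $l\le J$. For $l=J+1$, the two sides differ by $\sqrt{n/(4k)}\le1$.

Let $f=\sum_l\lambda^{-l}\rho_l^2$. It is proportional to the loss, hence non-increasing. As long as all neurons of $S_J$ are alive,
$$\frac d{dt}\|h-h^J\|_k^2=-2\sum_l\lambda^{-l}\rho_l\langle\chi_l,h-h^J\rangle_k\le-f+\lambda^{-J-1}.$$
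For $t\le\lambda^{J+1}$, this gives $\|h-h^J\|_k^2+tf(t)=O(1)$. Therefore
$$\rho_l=O(1),\qquad\rho_l^2=O(\lambda^l/t),\qquad\alpha_l=O(t\lambda^{-l}).\tag{12}$$
Since $h=\zeta$ on $S_J$, (P1) and (P2) also give $\alpha_l=O(1)$. Writing $\tilde h=1_{S_0}h$, we obtain from (P2) and (P3)
$$\langle\chi_l,\tilde h-h^j\rangle_k=\rho_l+O(\eta)\qquad(l\le j\le J).\tag{13}$$

Let $t_0=0$, and $t_j=\lambda^{j+1/2}$ for $j\ge1$. We show by induction that the living neurons of $S_0$ at time $t_j$ are exactly those of $S_j$. Only this statement is carried from one step to the next, so errors do not accumulate.

Assume it holds for $j-1$. Consider $t\in[t_{j-1},t_j]$, up to and including the first death in $S_j$ if there is one. By (12), $\rho_l=O(\eta)$ for $l<j$, and $\alpha_l=O(\eta)$ for $l>j$. Also $\alpha_j(t_{j-1})=O(\eta)$.

*Progress along the edge.* Put $\xi=\sum_{l\le j}(\alpha_l-1)v_l$. On $S_0$, we have $\zeta-z^j=V^\top\xi+O(\eta)$ entrywise. The product $(\zeta_i-z_i^j)(\tilde h_i-h_i^j)$ equals $(\zeta_i-z_i^j)^2$ on $S_j$. It is non-negative on $\Delta_j$ because $z_i^j<0$ there, and it vanishes elsewhere. Summing over $i$ and using (P2) and (13), we get
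$$\frac1{2L}\|\xi\|^2\le(\alpha_j-1)\rho_j+O(\eta).\tag{14}$$
By (P1), $\|\xi\|\ge|\alpha_j-1|/M$. Since $\dot\alpha_j=-\lambda^{-j}\rho_j$, the quantity $|\alpha_j-1|$ decreases whenever it exceeds a threshold $O(\sqrt\eta)$. Hence $\alpha_j(t)=\sigma+O(\sqrt\eta)$ for some $\sigma=\sigma(t)\in[0,1]$.

*Deviation from the edge.* Put
$$\xi'=\sum_{l<j}(\alpha_l-1)v_l,\qquad\hat z=(1-\sigma)z^{j-1}+\sigma z^j,\qquad\hat h=(1-\sigma)h^{j-1}+\sigma h^j.$$
On $S_0$, we have $\zeta-\hat z=V^\top\xi'+O(\sqrt\eta)$ entrywise. Applying (13) at $j-1$ and at $j$ gives $\langle V^\top\xi',\tilde h-\hat h\rangle_k=O(\eta)$. Moreover,
$$\tilde h_i-\hat h_i=\begin{cases}\zeta_i-\hat z_i,&i\in S_j,\\ \zeta_i-\hat z_i+\sigma z_i^j,&i\in\Delta_j\text{ alive},\\ -(1-\sigma)z_i^{j-1},&i\in\Delta_j\text{ dead},\end{cases}$$
and the other entries vanish. On $\Delta_j$, both $|z_i^{j-1}|$ and $|z_i^j|$ are at most $|(\chi_j)_i|$. With (P2), we obtain
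$$\frac1{2L}\|\xi'\|^2\le2\|\xi'\|\,\|1_{\Delta_j}\chi_j\|_k+O(\sqrt\eta).$$
Thus $\|\xi'\|\le4L\|1_{\Delta_j}\chi_j\|_k+O(\eta^{1/4})$. For $i\in S_j$, (P2) and (P4) now give
$$\zeta_i\ge\hat z_i-\Lambda\|\xi'\|-O(\sqrt\eta)\ge1/M-O(\eta^{1/4})>0,$$
if $C_*$ is large. So no neuron of $S_j$ dies in $[t_{j-1},t_j]$.

*End of the edge.* At time $t_j$, (12) gives $\rho_j=O(\eta)$, and (14) gives $\|\xi\|=O(\sqrt\eta)$. For $i\in\Delta_j$, it follows that $\zeta_i(t_j)\le-1/M+O(\sqrt\eta)<0$. These neurons are therefore dead, which completes the induction. ∎

The next lemma is the source of the squared logarithm.

**Lemma 5 (The travelling peak).** *There is a continuous function $\psi:\mathbb R\to[0,2]$, supported in $[-L,L+2]$ and non-decreasing on $(-\infty,1]$, with $\psi(0)=1$ and with constant slope in $[1/L,1]$ on $[-1,1]$, that has the following property. Let $\bar\psi(s)=\psi(\min\{s,0\})$. For $0\le\vartheta\le c\ell^2$, the kernel*
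$$\sum_{g\in\mathbb Z}\Big[\bar\psi(\min\{s,t\}-g)-\bar\psi(s-g)\bar\psi(t-g)-\vartheta\,\psi(s-g)\psi(t-g)\Big]$$
*is positive semidefinite.*

*Proof.* Define
$$\omega_a=\frac{2(\ell+1-a)}{\ell(\ell+1)}\quad(1\le a\le\ell),\qquad s_i=\sum_{a=1}^\ell\omega_a2^{-a}1_{i\le2^a}\quad(0\le i\le L).$$
Then $\sum_a\omega_a=\sum_{i=1}^Ls_i=1$ and $s_0=s_1\in[1/(\ell+1),1/2]$. Let $\psi$ vanish on $(-\infty,-L]$, have slope $s_i$ on $(-i,1-i)$, and be symmetric about $1$. It has the stated shape.

We test the kernel on coefficients $b_j$ at points $t_j$. The kernel is invariant under joint integer shifts and vanishes far from the diagonal. Appending a distant integer translate with opposite coefficients therefore doubles the quadratic form. So we may assume $\sum_jb_j=0$.

The function $Y(t)=\sum_jb_j1_{t<t_j}$ then has compact support. Let $Y_g$ be its mean on $(g,g+1)$. Since $\sum_g\bar\psi'(t-g)=1$ almost everywhere, the quadratic form equals
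$$\int Y^2-\sum_g\Big(\sum_{i=1}^Ls_iY_{g-i}\Big)^2-\vartheta\sum_g\Big(\sum_{i=0}^Ls_i(Y_{g-i}-Y_{g+1+i})\Big)^2.$$
We have $\int Y^2\ge\sum_gY_g^2$. By Parseval's identity, it suffices to prove $|P(\theta)|^2+\vartheta\,\Gamma(\theta)^2\le1$ for $0<|\theta|\le\pi$, where
$$P(\theta)=\sum_{j=1}^Ls_je^{\mathrm ij\theta},\qquad\Gamma(\theta)=2\sum_{j=0}^Ls_j\sin\big((j+\tfrac12)\theta\big).$$
Put $x_a=2^a|\theta|$. The two relevant dyadic sums satisfy
$$\Big|2^{-a}\sum_{j=1}^{2^a}e^{\mathrm ij\theta}\Big|=\prod_{j=0}^{a-1}|\cos(2^{j-1}\theta)|\le1-c\min\{1,x_a^2\},$$
$$\Big|2^{-a}\sum_{j=0}^{2^a}\sin\big((j+\tfrac12)\theta\big)\Big|=\frac{\sin^2((2^a+1)\theta/2)}{2^a|\sin(\theta/2)|}\le C\min\{x_a,x_a^{-1}\}.$$
For the first bound, use the last factor if $x_a\le2\pi$. Otherwise some factor has an argument of modulus in $[\pi/4,\pi/2]$. It follows that
$$1-|P|^2\ge c\sum_a\omega_a\min\{1,x_a^2\},\qquad|\Gamma|\le C\sum_a\omega_a\min\{x_a,x_a^{-1}\}.$$
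Let $a_*$ be the number of indices $a\in\{1,\dots,\ell\}$ with $x_a\ge1$.

- If $a_*=0$, then $|\Gamma|\le Cx_\ell/\ell^2$ and $1-|P|^2\ge cx_\ell^2/\ell^2$.
- If $a_*\ge1$, then $\min\{x_a,x_a^{-1}\}\le2\cdot2^{-|\ell+1-a-a_*|}$. Hence $|\Gamma|\le Ca_*/\ell^2$, while $1-|P|^2\ge ca_*^2/\ell^2$.

In both cases $\Gamma^2\le C\ell^{-2}(1-|P|^2)$. ∎

**Lemma 6 (Auxiliary directions).** *There are numbers $\beta_l$ and a symmetric matrix $G\succeq\mathrm I/N$, with $G_{jj}\le CL^7$, that satisfy (9).*

*Proof.* Write $\psi_g=(\psi_{jg})_{j\le J}$ and $\vartheta=k/n'$. Then $\vartheta\le2\ell^2/C_2^2$, so Lemma 5 applies. Define
$$H_{lj}=\frac1{p_{\max\{l,j\}}}\sum_{g=1}^N\mathcal B^g_{lj}-\vartheta\sum_{g=1}^N\psi_{lg}\psi_{jg}.$$
Each $\mathcal B^g$ is the covariance of a Brownian bridge at the times $\bar\psi(\tau_j-g)$, so it is positive semidefinite. Together with Lemma 5, this shows that
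$$H^0=\sum_{g\in\mathbb Z}\big(\mathcal B^g-\vartheta\psi_g\psi_g^\top\big)+\sum_{g=1}^N\big(p_{2g}^{-1}-1\big)\mathcal B^g+\vartheta\sum_{g\notin[1,N]}\psi_g\psi_g^\top\succeq0.$$

The entries of $\mathcal B^g$ lie in $[0,1]$ and vanish unless $\tau_l,\tau_j\in(g-L,g)$. There are at most $4L^2$ such entries. On them, $|p_j^{-1}-p_{2g}^{-1}|\le L^3/N$ when $1\le g\le N$. At most $L$ other values of $g$ have $\mathcal B^g\ne0$. Hence
$$\sum_{l,j}|H_{lj}-H^0_{lj}|\le8L^5.$$

Let $\theta_0=0$ and $\theta_j=1/N+\sum_l|H_{lj}-H^0_{lj}|$. By diagonal dominance, $H+\operatorname{diag}(\theta)\succeq\mathrm I/N$. Put $b_j=2\sum_{l\le j}(\theta_l+\theta_{l-1})\le CL^5$. For $a\in\mathbb R^J$ with tail sums $\bar a_j=\sum_{l\ge j}a_l$,
$$\sum_{l,j}a_la_jb_{\min\{l,j\}}=2\sum_j\theta_j(\bar a_j^2+\bar a_{j+1}^2)\ge\sum_j\theta_ja_j^2.$$
Since $p_j\le1$, the matrix
$$G_{lj}=H_{lj}+\frac{b_{\min\{l,j\}}}{p_lp_j}$$
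therefore dominates $\mathrm I/N$. Its diagonal entries are at most $CL^7$, and (9) holds with $\beta_l=b_l/p_l$. ∎

**Lemma 7 (Concentration).** *Condition on $V_F$ and on a vector $z^0$ satisfying the bounds of Step 1. With probability at least $1-1/(2n)$:*

*(a) $\Phi^\top\Phi\approx\mathrm I$;*

*(b) $\frac1k\sum_{i\in\Omega\setminus(F\cup S_0)}(1+\|X_i\|^2)\approx0$;*

*(c) for every group, the reserve included,*
$$\frac1k\sum_{i\in I_g\cap S_0}z_i^0X_i\approx0,\qquad\frac1k\sum_{i\in I_g\cap S_0}X_iX_i^\top\approx\frac{|I_g|}k\,\mathrm I.$$

*Proof.* Under this conditioning, $\Pi$, the vectors $f_{N+1},\dots,f_{3N}$ and the $\gamma_j$ are deterministic. Cut each group into blocks of size of order $\sqrt n$. For a block $b\subset I_g$, let $\Phi^b$ be obtained from $\Phi$ by replacing $I_g$ with $I_g\setminus b$ in the definition of $f_g$. For blocks of the reserve, $\Phi^b=\Phi$.

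Apply (F3) with $t=n^{-2/5}$. It gives (a), and likewise $(\Phi^b)^\top\Phi^b\approx\mathrm I$ for all blocks. For $i\in b$, separating the term $i$ from the rest of the block also gives
$$\Big|\frac1{n'}\langle V_i,\Pi V1_bz^0\rangle-z_i^0\Big|\le CLn^{1/4-2/5}.$$
Hence $X_i\approx\tilde X_i:=(\Phi^b)^\top V_i$.

Now condition also on the columns outside $b$. The vectors $\tilde X_i$, $i\in b$, are independent, centered and sub-Gaussian with constant $C$, and their covariance is $\approx\mathrm I$. Let $\mathcal A_i$ be the event that $\tilde X_i$ violates (10) with $L/2$ in place of $L$. It has probability at most $CNe^{-cL^2}$, so
$$\mathbb E\big[(1+\|\tilde X_i\|^2)1_{\mathcal A_i}\big]\approx0.$$
Apply (F2) with $t=n^{-1/8}$, entry by entry, to the block averages of
$$z_i^0\tilde X_i,\qquad\tilde X_i\tilde X_i^\top,\qquad(1+\|\tilde X_i\|^2)1_{\mathcal A_i}.$$
They are $\approx0$, $\approx\mathrm I$ and $\approx0$, respectively. If $i\in b\setminus S_0$, then $\mathcal A_i$ occurs. Summing over blocks proves (b). It also proves (c), since by (b) the neurons outside $S_0$ contribute negligibly.

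We have used polynomially many events in $n$, each failing with probability at most $2e^{-cn^{1/5}}$. A union bound concludes. ∎

## 4 Conclusion and Future Work

We have determined, up to constants, the width at which one two-layer ReLU DIP fits all linear inverse problems of a given size and conditioning. Ill-conditioning costs a factor $(\log\log\kappa)^2$, capped at $\log^2m$. This cost comes from the permanent death of neurons, and it disappears with preconditioning or with an activation whose slope is bounded below.

The constants in the lower bound are far too large for a numerical illustration, and the result should be read as asymptotic. We have not settled whether a logarithmic factor is needed for an operator chosen independently of the network. Other natural extensions are gradient descent with a fixed step, and training both layers.

## References

1. Boursier, E., Pillaud-Vivien, L., Flammarion, N.: Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs. arXiv:2206.00939 (2022)
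2. Buskulic, N., Quéau, Y., Fadili, J.: Convergence guarantees of overparametrized wide deep inverse prior. arXiv:2303.11265 (2023)
3. Buskulic, N., Fadili, J., Quéau, Y.: Convergence and recovery guarantees of unsupervised neural networks for inverse problems. arXiv:2309.12128 (2023)
4. Buskulic, N., Fadili, J., Quéau, Y.: Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395 (2024)
5. Buskulic, N., Fadili, J., Quéau, Y.: Implicit regularization of the deep inverse prior trained with inertia. arXiv:2506.02986 (2025)
6. Dana, L., Bach, F., Pillaud-Vivien, L.: Convergence of shallow ReLU networks on weakly interacting data. arXiv:2502.16977 (2025)
7. Gupta, C., Balakrishnan, S., Ramdas, A.: Path length bounds for gradient descent and flow. arXiv:1908.01089 (2019)
8. Heckel, R., Soltanolkotabi, M.: Compressive sensing with un-trained neural networks: gradient descent finds the smoothest approximation. arXiv:2005.03991 (2020)
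9. Jahn, T., Jin, B.: Early stopping of untrained convolutional neural networks. arXiv:2402.04610 (2024)
10. Menchoff, D.: Sur les séries de fonctions orthogonales. Fund. Math. 4 (1923)
11. Rademacher, H.: Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. Math. Ann. 87 (1922)
12. Rudelson, M., Vershynin, R.: Hanson–Wright inequality and sub-gaussian concentration. Electron. Commun. Probab. 18 (2013)
13. Ulyanov, D., Vedaldi, A., Lempitsky, V.: Deep image prior. Int. J. Comput. Vis. 128 (2020)
14. Van Veen, D., Jalal, A., Soltanolkotabi, M., Price, E., Vishwanath, S., Dimakis, A.G.: Compressed sensing with deep image prior and learned regularization. arXiv:1806.06438 (2018)
15. Vershynin, R.: Introduction to the non-asymptotic analysis of random matrices. In: Compressed Sensing: Theory and Applications. Cambridge University Press (2012)
16. Zukerman, J., Tirer, T., Giryes, R.: BP-DIP: a backprojection based deep image prior. In: EUSIPCO (2020)
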